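# How Far Can Value Differences Replace the Span in Average-Reward Markov Decision Processes?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Xie (2023) built their algorithms for average-reward Markov decision processes (MDPs) around differences of the optimal bias function $h^*$. Their guarantees, and the minimax bounds that followed, still depend on its global span. We determine what happens when the span is replaced by $\omega$, the largest difference of $h^*$ between two possible successors of one state-action pair. Consider weakly communicating MDPs with $S$ states, $A$ actions, $1\le\omega\le S/2$ and a simulator. The minimax sample complexity of finding an $\epsilon$-optimal policy is

$$\widetilde\Theta\Big(\frac{SA\omega^2}{\epsilon^2}+\frac{S^2A\omega}{\epsilon}\Big)\ \text{ with non-adaptive sampling},\qquad \widetilde\Theta\Big(\frac{SA\omega^2}{\epsilon^2}+\frac{S^2\omega}{\epsilon}\Big)\ \text{ with adaptive sampling}.$$

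The first expression is the bound of Zhang and Xie with $\omega$ in place of the span. The optimal average reward can be estimated without either quadratic term. Hence attaining that reward is polynomially harder than estimating it, and adaptive sampling saves a factor of up to $\min\{S,A\}$. The results rest on two techniques: 1) a hard instance in which rare transitions barely affect the optimal policy but ruin the others; 2) an algorithm that grows a sparse confidence region for $h^*$ while reusing almost all of its samples.

## 1 Introduction

Average-reward MDPs model systems that run indefinitely. A basic question is how many calls to a simulator are needed to find a policy whose average reward is within $\epsilon$ of the optimum. The usual measure of difficulty is $\mathrm{sp}(h^*)$, the span of the optimal bias function.

Zhang and Xie (2023) gave a model-free algorithm with sample complexity

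$$\widetilde O\Big(\frac{SA\,\mathrm{sp}^2(h^*)}{\epsilon^2}+\frac{S^2A\,\mathrm{sp}(h^*)}{\epsilon}\Big),\tag{1}$$

where $\widetilde O$ hides logarithmic factors. In terms of the span, the problem is now settled. The lower bound $\Omega(SA\,\mathrm{sp}(h^*)\epsilon^{-2})$ of Wang et al. (2022) is attained, up to logarithms, by model-based methods (Zurek and Chen, 2024) and by model-free methods (Chen et al., 2026). Sampling every pair equally often suffices.

The techniques of Zhang and Xie suggest another direction of improvement. Their online algorithm controls the noise of a transition through the *value differences* between the states it connects, and it stores these differences on a sparse graph. One-step differences can be far smaller than the span. If $h^*$ rises by one unit per state along a chain, the span is about $S$, although no transition changes $h^*$ by more than one. This leads to the question: how much of (1) can be kept, or improved, when only one-step value differences are bounded?

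**Contributions.** We answer this question up to logarithmic factors. Let $\omega$ bound the difference of $h^*$ between any two possible successors of a state-action pair.

- **Lower bounds.** Every algorithm needs $\Omega(SA\omega^2\epsilon^{-2}+S^2\omega\epsilon^{-1})$ samples, and every non-adaptive algorithm needs $\Omega(SA\omega^2\epsilon^{-2}+S^2A\omega\epsilon^{-1})$ (Theorem 1). The squared parameter and the $S^2$ in (1) are both removable for the span, but both are necessary for $\omega$. If only the one-step variances are bounded, $S^2$ multiplies the $\epsilon^{-2}$ term (Theorem 2).
- **Upper bounds.** Both rates in Theorem 1 are attained in polynomial time (Theorems 3 and 4).
- **Separations.** For fixed $\omega$ and $\epsilon$, estimating the optimal average reward costs $\widetilde O(SA)$ samples. Attaining it costs $\widetilde\Theta(SA+S^2)$ adaptive samples, or $\widetilde\Theta(S^2A)$ non-adaptive samples.

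### 1.1 Additional Related Work

**Span-based bounds with a simulator.** Zurek and Chen (2026a) identify the sharp logarithmic factor for non-adaptive sampling. Model-free bounds between (1) and the optimal rate were obtained by Lee et al. (2025) and Zurek and Chen (2026b). Table 1 shows what span-based results imply for our class, in which the span can be of order $S\omega$.

**Local measures of difficulty.** The range of the optimal value over successor states appears in the episodic regret bounds of Zanette and Brunskill (2019). Related quantities are the one-step variance (Maillard et al., 2014) and the local diameter (Bourel et al., 2020). Zamir et al. (2026) prove variance-dependent regret bounds for average-reward MDPs, together with lower bounds on their burn-in cost. These works retain the horizon, diameter or span somewhere in the guarantee. We are not aware of an earlier minimax rate under a local assumption alone.

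**Confidence regions for the bias.** Regions defined by difference constraints are due to Zhang and Ji (2019). Zhang and Xie (2023) and Boone and Zhang (2024) combine them with monotone projections, which extend the span truncation of Fruit et al. (2018). Our planner uses this construction.

**Table 1.** Samples needed for an $\epsilon$-optimal policy, up to logarithms. Here $\mathrm{sp}=\mathrm{sp}(h^*)$, and $\mathcal M(\omega)$ is defined in Section 2.

| Result | In terms of the span | On $\mathcal M(\omega)$ |
|---|---|---|
| Zhang and Xie (2023) | $SA\,\mathrm{sp}^2\epsilon^{-2}+S^2A\,\mathrm{sp}\,\epsilon^{-1}$ | $S^3A\omega^2\epsilon^{-2}$ |
| Zurek and Chen (2024); Chen et al. (2026) | $SA\,\mathrm{sp}\,\epsilon^{-2}$ | $S^2A\omega\epsilon^{-2}$ |
| Lower bound, Wang et al. (2022) | $SA\,\mathrm{sp}\,\epsilon^{-2}$ | $SA\omega\epsilon^{-2}$ |
| **This work**, non-adaptive, tight | | $SA\omega^2\epsilon^{-2}+S^2A\omega\epsilon^{-1}$ |
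| **This work**, adaptive, tight | | $SA\omega^2\epsilon^{-2}+S^2\omega\epsilon^{-1}$ |

## 2 Preliminaries

An MDP $(\mathcal S,\mathcal A,P,r)$ has $S\ge2$ states, $A\ge2$ actions, known rewards in $[0,1]$ and an unknown transition kernel. We write $z=(s,a)$ for a state-action pair and $P_z$ for its next-state distribution. The average reward, or gain, of a stationary policy $\pi$ started at $s$ is $\rho^\pi(s)$.

We assume that the MDP is weakly communicating: the states that are recurrent under some policy can all be reached from one another. Then the optimal gain $\rho^*$ is constant, and it is the only scalar for which

$$\rho^*+h^*(s)=\max_a\{r(s,a)+P_{s,a}h^*\}\qquad\text{for all }s\tag{2}$$

has a solution $h^*$ (Puterman, 1994). A policy is *$\epsilon$-optimal* if $\rho^\pi(s)\ge\rho^*-\epsilon$ for all $s$.

For a known $\omega\ge1$, let $\mathcal M(\omega)$ be the class of weakly communicating MDPs in which some solution of (2) satisfies

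$$|h^*(x)-h^*(y)|\le\omega\qquad\text{for all }z\text{ and all }x,y\in\operatorname{supp}P_z.\tag{3}$$

We fix such a solution. The class contains every weakly communicating MDP of span at most $\omega$. The following converse is proved in Appendix A.

**Lemma 1.** *In $\mathcal M(\omega)$, we have $\mathrm{sp}(h^*)\le H:=2S\omega$.*

A query to $z$ returns an independent sample from $P_z$. An algorithm has *budget $T$* if it makes at most $T$ queries on every run. Let $N(z)$ be its number of queries to $z$. The algorithm is *non-adaptive* if it chooses all $N(z)$ before observing any transition. That choice may depend on $r$ and on internal randomness.

**Notation.** We write $P_zv=\sum_yP_z(y)v(y)$, $\mathbb V(P_z,v)=P_zv^2-(P_zv)^2$ and $\mathrm{sp}(v)=\max v-\min v$. Inequalities between vectors are entrywise.

## 3 Overview of Techniques

**Rare transitions and the wrong policy.** Under (3), a transition of probability $p$ contributes only $p\omega$ to the Bellman equation. Transitions with $p\ll\epsilon/\omega$ therefore have little effect on $\rho^*$. However, the data may be consistent with very different bias functions. A transition that is flat for the true $h^*$ can drop by about $S\omega$ for the one the learner selects. Probabilities as small as $\epsilon/(S\omega)$ then matter. Our instance makes the learner test $\Omega(S)$ pairs at this resolution.

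**A sparse confidence region.** Two observed successors of one pair give a valid constraint (3) on $h^*$. We store such constraints as edges of a graph. A spanning tree, as used by Zhang and Xie, can distort distances by a factor of $S$. We instead use the greedy spanner of Althöfer et al. (1993), which has at most $2S$ edges and logarithmic distortion.

**Reusing samples.** Each new edge may change the value function completely, and fresh samples after every edge would cost $S^2A\omega^2\epsilon^{-2}$. We keep the samples and monitor each pair with a test batch, in the spirit of the reusable holdout (Dwork et al., 2015). Only pairs that fail their test are resampled. A count of execution records, as in Moser and Tardos (2010), shows that fewer than $S$ failures occur in total. The estimate for a single pair uses the leave-one-out idea of Agarwal et al. (2020).

**Testing a policy cheaply.** A policy can lose much from a rare transition only if it must then climb back through many distinct states. Each of those states is a good starting point for detecting the transition. We make this precise by loop erasure. Rollouts from random states, at geometrically increasing lengths, then test a policy with $\widetilde O(S\omega/\epsilon)$ samples. The schedule is Levin's work-investment strategy (see Goldreich, 2017).

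## 4 Main Results: Lower Bounds

Throughout this section, $S\ge48$, $A\ge2$, $1\le\omega\le S/2$ and $0<\epsilon\le10^{-3}$.

### 4.1 The Hard Instance

Let $n=\lfloor S/4\rfloor$ and $\Delta=25\epsilon$. For a parameter $q\in(0,1]$, put $p=q/(2n)$. The instance has four groups of $n$ states. The reward is $1-\Delta$ on the first group and $1$ everywhere else.

- **Ramp $u_1,\dots,u_n$.** Every action moves from $u_i$ to $u_{i+1}$ with probability $q$ and otherwise stays. Here $u_{n+1}=w_1$.
- **Selector $w_1,\dots,w_n$.** Action 1 moves from $w_i$ to $x_i$, and the other actions move to $w_{i+1}$. At $w_n$, every action moves to $x_n$.
- **Sites $x_1,\dots,x_n$.** Site $x_i$ has one *live* action $a_i$, which *exits* with probability $p$ and otherwise stays. The other actions move to $u_1$.
- **Belt $b_1,\dots,b_n$.** Every action moves from $b_i$ to $b_{i+1}$ with probability $p$ and otherwise stays. Here $b_{n+1}=u_1$.

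Any leftover states move to $u_1$. In the MDP $M_j$, the exit of $x_j$ leads to $b_1$ and all other exits lead to $u_1$.

Thus site $x_j$ postpones the next costly climb of the ramp about $n$ times longer than any other site. The belt lets $h^*$ descend in small steps. Its length also ensures that choosing a site at random is not good enough.

### 4.2 Theoretical Guarantee

We say that an algorithm *learns* a class if, on each member, it outputs an $\epsilon$-optimal stationary policy with probability at least $3/4$. The policy may be randomized.

**Theorem 1.** *There is an absolute constant $c>0$ such that any algorithm with budget $T$ that learns $\mathcal M(\omega)$ satisfies*

$$T\ge c\Big(\frac{SA\omega^2}{\epsilon^2}+\frac{S^2\omega}{\epsilon}\Big).$$

*If the algorithm is non-adaptive, then*

$$T\ge c\Big(\frac{SA\omega^2}{\epsilon^2}+\frac{S^2A\omega}{\epsilon}\Big).$$

The phenomenon also appears under two other natural local assumptions.

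**Theorem 2.** *Consider algorithms with budget $T$ for weakly communicating MDPs.*

1. *Let $\sigma\ge25\epsilon$. Learning the class with $\mathbb V(P_z,h^*)\le\sigma^2$ for all $z$ requires $T=\Omega(S^2\sigma^2\epsilon^{-2})$. Non-adaptive algorithms require $T=\Omega(S^2A\sigma^2\epsilon^{-2})$.*
2. *Consider the class with $|h^*(s)-h^*(y)|\le\omega$ whenever $P_{s,a}(y)>0$. A non-adaptive algorithm that learns this class and outputs deterministic policies requires $T=\Omega(S^2A\omega\epsilon^{-1})$.*

The proofs are in Appendix B.

**No catastrophic action is needed.** In $M_j$, selecting a wrong site is a single very costly decision. In the class of Theorem 2(2), every action has Bellman gap at most $\omega+1$, and the non-adaptive bound persists.

**Estimation is easier.** The quadratic terms are specific to finding a policy.

**Proposition 1.** *On $\mathcal M(\omega)$, $\lceil\omega^2\ln(2SA/\delta)/(2\epsilon^2)\rceil$ samples per pair suffice to estimate $\rho^*$ within $\epsilon$ with probability at least $1-\delta$.*

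*Proof.* By (3) and Hoeffding's inequality, the empirical kernel satisfies $|(\hat P_z-P_z)h^*|\le\epsilon$ for all $z$ with this probability. Then $\max_a\{r(s,a)+\hat P_{s,a}h^*\}-h^*(s)$ lies within $\epsilon$ of $\rho^*$ for all $s$. Telescoping along trajectories shows that the optimal gain of the empirical MDP, from any state, lies in the same interval. ∎

**The range of $\omega$.** A restriction such as $\omega\le S/2$ is needed for the first term of Theorem 1. For $\omega\gg S$, the span-based upper bound $S^2A\omega\epsilon^{-2}$ is smaller than $SA\omega^2\epsilon^{-2}$.

## 5 Main Results: Matching Upper Bounds

Fix $\omega\ge1$ and $\epsilon,\delta\in(0,1)$, and set

$$\eta=\epsilon/10,\qquad\gamma=1-\eta/H,\qquad\iota=7\ln\frac{3SA\omega}{\eta\delta}.$$

Both algorithms use the same *planner*. Its input consists of empirical distributions $\hat P_z$, a projection $\Pi$ on $\mathbb R^S$, and a map $v\mapsto v^z$ on $\mathbb R^S$ for each pair $z$. It solves

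$$V=\Pi\big(\max_aQ(\cdot,a)\big),\qquad Q(z)=r(z)+\gamma\hat P_zV^z,\tag{4}$$

and returns $V$ and a deterministic policy $\pi$ that is greedy for $Q$.

In both algorithms, these maps are monotone, commute with adding a constant, and satisfy

$$\min v\le\Pi v\le v,\qquad\min v\le v^z\le\max v+\omega.$$

In particular, they are nonexpansive in the supremum norm. So (4) is the fixed-point equation of a monotone $\gamma$-contraction. We call the maps *valid* if $\Pi h^*=h^*$ and $(h^*)^z\ge h^*$ on $\operatorname{supp}P_z$ for every $z$.

### 5.1 The Warm-Up Algorithm

**Algorithm 1.** Draw $N_0=\lceil\iota(\omega^2/\eta^2+10H/\eta)\rceil$ samples from each pair. Run the planner with $v^z=v$ and $\Pi v=\min\{v,\min v+H\}$, and output its policy.

**Theorem 3.** *On $\mathcal M(\omega)$, Algorithm 1 outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. It is non-adaptive and has budget*

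$$O\Big(\frac{SA\omega^2\iota}{\epsilon^2}+\frac{S^2A\omega\iota}{\epsilon}\Big).$$

The proof, in Appendix C.1, combines existing ideas. Its variance bound for $V-h^*$ is a stationary version of the argument in Section 3.2 of Zhang and Xie (2023).

### 5.2 Refined Algorithm

Set

$$\kappa=2\lceil\log_2S\rceil,\qquad W=2\kappa\omega+1,\qquad N_1=\lceil2\kappa^2\omega^2\iota/\eta^2\rceil,\qquad B=W(1+\ln S)/\eta.$$

Each pair $z$ has an *anchor* $o_z$, which is one sample from $P_z$. The algorithm maintains an undirected graph $\mathcal G$ on $\mathcal S$ with distance $d$, which is infinite between components. A transition from $z$ to $y$ is *near* if $d(o_z,y)\le\kappa$, and *far* otherwise. The planner uses

$$\Pi v(x)=\min_y\{v(y)+\omega\,d(x,y)\},\qquad v^z(y)=\begin{cases}v(y)&\text{if }d(o_z,y)\le\kappa,\\ v(o_z)+\omega&\text{otherwise.}\end{cases}\tag{5}$$

The range of $\Pi$ is the confidence region

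$$\mathcal C=\{v:|v(x)-v(y)|\le\omega\text{ for every edge }\{x,y\}\},$$

and $\Pi$ fixes every member of $\mathcal C$. For $v\in\mathcal C$, all entries of $v^z$ are within $\kappa\omega$ of $v(o_z)$, so

$$\mathrm{sp}(v^z)\le2\kappa\omega.\tag{6}$$

**Algorithm 2.** For each pair $z$, draw an anchor, a *training batch* and a *test batch*. Each batch has $N_1$ samples. Denote their empirical distributions by $\hat P_z$ and $\check P_z$. Start with no edges, and repeat the following round.

1. **Plan.** Compute $(V,\pi)$ from the training batches, using (4) and (5).
2. **Test.** If $|(\hat P_z-\check P_z)V^z|>4\eta$ for some $z$, take the first such pair in a fixed order. *Refresh* it by replacing both of its batches, and start a new round. If this would be the $S$-th refresh, abort instead.
3. **Probe.** For each $j=0,\dots,\lfloor\log_2S\rfloor$, simulate $\lceil2^{1-j}S\iota\rceil$ independent trajectories of $\pi$. Each starts at a uniformly random state and has $\lceil2^{j+2}B\rceil$ steps. At the first far transition, say from $z$ to $y$, add the edge $\{o_z,y\}$ and start a new round. If there is no far transition, output $\pi$.

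**Theorem 4.** *On $\mathcal M(\omega)$, Algorithm 2 outputs an $\epsilon$-optimal policy with probability at least $1-\delta$. Its budget is*

$$O\Big(\frac{SA\omega^2\iota\log^2S}{\epsilon^2}+\frac{S^2\omega\iota\log^3S}{\epsilon}\Big).$$

The proof is in Appendix C.2.

**Optimality.** Theorems 3 and 4 match the two parts of Theorem 1 up to logarithmic factors. Adaptivity removes the factor $A$ from the second term, and no further polynomial saving is possible.

**Computational efficiency.** In both algorithms, (4) describes a turn-based stochastic game. The minimizer selects the term that attains $\Pi$, and the maximizer selects an action. After rescaling, each move has discount $\sqrt\gamma$. Strategy iteration solves such games in time polynomial in their size and $1/(1-\gamma)$ (Hansen et al., 2013).

**Memory.** Algorithm 2 keeps $\widetilde O(SA\omega^2\epsilon^{-2})$ samples and at most $2S$ edges between rounds. Neither algorithm is model-free at every accuracy. The lower bounds hold regardless of memory.

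## 6 Conclusions

One-step value differences can replace the span at the price of an additive term that is quadratic in $S$. For non-adaptive sampling, the optimal rate has exactly the form (1). Adaptive sampling improves that term by a factor of $A$.

Three questions remain open. We do not know the adaptive rates for the two classes in Theorem 2. Our algorithms take $\omega$ as an input, and we have not removed this requirement. Finally, we do not know whether our rates can be attained with $\widetilde O(SA)$ memory for all $\epsilon$.

## Appendix A. Technical Lemmas

*Proof of Lemma 1.* It suffices to show that consecutive values of $h^*$ differ by at most $\omega+1$. Suppose that $\alpha<\alpha'$ are consecutive values with $\alpha'-\alpha>\omega+1$. Let $\mathcal S_-=\{h^*\le\alpha\}$ and $\mathcal S_+=\{h^*\ge\alpha'\}$.

For $s\in\mathcal S_-$ and any action $a$, equation (2) gives $P_{s,a}h^*\le\alpha+1$. By (3), every successor has value at most $\alpha+1+\omega<\alpha'$. So $\mathcal S_-$ is closed under all actions.

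For $s\in\mathcal S_+$, a maximizing action in (2) has $P_{s,a}h^*\ge\alpha'-1$, so its successors lie in $\mathcal S_+$. A maximizing policy therefore has a recurrent class in each set. But $\mathcal S_+$ cannot be reached from $\mathcal S_-$, which contradicts weak communication. ∎

The next two lemmas concern the planner (4).

**Lemma 2 (Optimism).** *Suppose that the maps are valid, each $\hat P_z$ is supported in $\operatorname{supp}P_z$, and $\hat P_zh^*\ge P_zh^*-\eta$ for all $z$. Then for every $s$ and $z=(s,\pi(s))$,*

$$\rho^*-r(z)\le\hat P_zV^z-V(s)+2\eta.$$

*Proof.* Shift $h^*$ into $[0,H]$. Let $c_0=(\rho^*-2\eta)/(1-\gamma)$ and $v=h^*+c_0$. Since $(1-\gamma)H=\eta$, every pair satisfies

$$\gamma\hat P_zv^z\ge\gamma\hat P_zh^*+\gamma c_0\ge P_zh^*-2\eta+\gamma c_0.$$

By (2), this gives $\max_a\{r(s,a)+\gamma\hat P_{s,a}v^{(s,a)}\}\ge v(s)$. Since $\Pi v=v$, the operator in (4) maps $v$ to a vector that is at least $v$. Hence $V\ge v\ge c_0$.

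For $z=(s,\pi(s))$, we have $\hat P_zV^z\ge c_0$, and therefore

$$V(s)\le Q(z)\le r(z)+\hat P_zV^z-(1-\gamma)c_0.$$

This is the claim. ∎

**Lemma 3 (Leaving one pair out).** *Fix the maps, a pair $z$, and $\hat P_{z'}$ for all $z'\ne z$. There is a set $\mathcal N$ of at most $L:=5S\omega^2/\eta^2$ vectors in the range of $\Pi$ with the following property. For every $\hat P_z$, some $V'\in\mathcal N$ satisfies $\|V-V'\|_\infty\le\eta$.*

*Proof.* Let $U=(1+\omega)/(1-\gamma)\le4S\omega^2/\eta$. The operator in (4) preserves $[0,U]^S$, so $V$ and $Q$ take values in $[0,U]$.

Let $V_\theta$ solve (4) with $Q(z)$ replaced by the constant $\theta$. This vector does not depend on $\hat P_z$, and $V=V_{Q(z)}$. For $t\ge0$, the operator with constant $\theta+t$ maps $V_\theta$ to at least $V_\theta$, and it maps $V_\theta+t$ to at most $V_\theta+t$. Thus $V_\theta\le V_{\theta+t}\le V_\theta+t$. Take $\mathcal N=\{V_\theta:\theta\in\eta\mathbb Z\cap[0,U]\}$. ∎

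## Appendix B. Proofs of Results in Section 4

### B.1 The Quadratic Terms

We analyze the instance of Section 4.1. Every policy reaches $u_1$ from every state, so each $M_j$ is unichain and hence weakly communicating.

**Step 1: A good policy must favor the right site.** Let $\nu_i(\pi)$ be the probability that $\pi$, started at $w_1$, leaves the selector through $x_i$. These numbers sum to one and do not depend on $j$.

Divide time into cycles, each starting at an entry into the ramp. In one cycle, the expected sum of $1-r$ is $n\Delta/q=\Delta/(2p)$. The expected length of a cycle in $M_j$ is at most

$$\frac nq+n+\frac1p+\nu_j\frac np\le\frac{2+n\nu_j}p.$$

By the renewal-reward theorem, $\nu_j\le4/n$ implies $1-\rho^\pi\ge\Delta/12$.

The policy that selects $x_j$ and plays $a_j$ has expected cycle length at least $n/p$. Since $n\ge12$,

$$g:=1-\rho^*\le\frac\Delta{2n}\le\frac\Delta{24}.\tag{7}$$

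As $\Delta/24>\epsilon$, every $\epsilon$-optimal policy in $M_j$ has $\nu_j>4/n$.

**Step 2: All one-step differences are small.** On the ramp and the belt, (2) gives

$$h^*(u_{i+1})-h^*(u_i)=\frac{\Delta-g}q,\qquad h^*(b_i)-h^*(b_{i+1})=\frac gp.$$

In particular, $h^*(b_1)\ge h^*(u_1)$. At a site $x_i$ whose exit leads to $e\in\{u_1,b_1\}$, equation (2) gives

$$h^*(x_i)=\max\{h^*(e)+g/p,\ h^*(u_1)+g\}=h^*(e)+g/p.$$

By (7), $0\le g/p\le\Delta/q$. All other transitions are deterministic.

Thus each random transition has two outcomes whose values differ by at most $\Delta/q$, and one outcome has probability at most $q$. So (3) holds with $\Delta/q$ in place of $\omega$, and $\mathbb V(P_z,h^*)\le\Delta^2/q$ for all $z$.

**Step 3: Finding the right site is expensive.** Let $M_0$ be the MDP in which all exits lead to $u_1$. Let $\mathbb P_j$ denote the law of the run on $M_j$, and let $\hat\pi$ be the output.

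The runs on $M_0$ and $M_j$ can be coupled to agree until a query to $(x_j,a_j)$ exits. This happens with probability at most $p\,\mathbb E_0N(x_j,a_j)$. If the algorithm succeeds on $M_j$, Step 1 gives

$$\tfrac34\le\mathbb P_0\big(\nu_j(\hat\pi)>4/n\big)+p\,\mathbb E_0N(x_j,a_j).$$

At most $n/4$ indices have $\nu_j(\hat\pi)>4/n$. Summing over $j$ yields

$$\sum_j\mathbb E_0N(x_j,a_j)\ge\frac n{2p}=\frac{n^2}q.$$

Hence $T\ge n^2/q$.

For a non-adaptive algorithm, the law of the counts depends only on $r$, and $r$ does not depend on the live actions. Choose each $a_j$ to minimize $\mathbb EN(x_j,a)$ over $a$. The sum is then at most $T/A$, so $T\ge An^2/q$.

Taking $q=\Delta/\omega$ proves the second terms in Theorem 1. Taking $q=\Delta^2/\sigma^2$ proves Theorem 2(1). ∎

### B.2 The First Term in Theorem 1

Let $k=\lceil\omega\rceil$, $m=\lfloor S/(k+2)\rfloor$ and $\beta=60\epsilon/\omega$. Then $k\beta\le1/8$ and $km\ge S/6$.

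**Step 1: The instance.** There are levels $0,\dots,k+1$, each with $m$ states. A move to a level goes to a uniformly random state in it.

- Level $0$ has reward $0$. It moves up with probability $1/\omega$ and otherwise moves to level $0$.
- Level $k+1$ has reward $1$. It moves down with probability $1/\omega$ and otherwise moves to level $k+1$.
- Each *interior* state $s$, in levels $1,\dots,k$, has reward $1/2$. Its good action $a_s$ moves up or down with equal probability. Its other actions move up with probability $1/2-\beta$ and down otherwise.

Leftover states have reward $1/2$ and move to level $0$. Equation (2) holds with $\rho^*=1/2$, $h^*=\omega i/2$ on level $i$, and $h^*=0$ on leftover states. Every policy is unichain, so the MDP lies in $\mathcal M(\omega)$. Each non-good action at an interior state has Bellman gap $\beta\omega$.

**Step 2: A good policy finds most good actions.** Let $\ell_i$ be the average of $1-\pi(a_s\mid s)$ over level $i$, and let $\bar\ell=k^{-1}\sum_{i=1}^k\ell_i$. Under $\pi$, the levels form a birth-and-death chain whose interior upward probabilities are $1/2-\beta\ell_i$. By detailed balance, its stationary distribution $\mu$ satisfies

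$$e^{-5\beta}\le\frac{1-2\beta}{1+2\beta}\le\frac{\mu_{i+1}}{\mu_i}\le1\quad(1\le i<k),\qquad\max\{\mu_0,\mu_{k+1}\}\le\omega\mu_1.$$

Thus $\mu_1\ge1/(3k)$, and $\mu_i\ge e^{-5/8}\mu_1\ge1/(6k)$ for $1\le i\le k$. The loss of a policy is the stationary mean of its Bellman gaps, so

$$\rho^*-\rho^\pi=\beta\omega\sum_i\mu_i\ell_i\ge10\epsilon\bar\ell.$$

An $\epsilon$-optimal policy therefore has $\bar\ell\le1/10$.

**Step 3: Testing.** We use the change-of-measure argument of Auer et al. (2002). Choose the good actions independently and uniformly, and set $t=A/(200\beta^2)$. Fix an interior state $s$ and the good actions at all other states.

Stop the algorithm if it is about to exceed $t$ queries at $s$. Let $Y_a=\hat\pi(a\mid s)$ if it finishes without being stopped, and $Y_a=0$ otherwise. Let $\mathbb P_a$ be the law of the stopped run when $a_s=a$, and let $\mathbb P_0$ be its law when $s$ has no good action.

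The divergence from $\mathrm{Ber}(1/2-\beta)$ to $\mathrm{Ber}(1/2)$ is at most $4\beta^2$. The chain rule gives $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\beta^2t$. By Pinsker's and Jensen's inequalities,

$$\frac1A\sum_a\mathbb E_aY_a\le\frac1A+\sqrt{\frac{2\beta^2t}A}\le0.6.$$

In the original run, at most $T/t$ states receive more than $t$ queries. Averaging over interior states and using Step 2 gives

$$\tfrac34\cdot\tfrac9{10}\le\mathbb E[1-\bar\ell\,]\le0.6+\frac T{kmt}.$$

Hence $T\ge0.075\,kmt=\Omega(SA\omega^2\epsilon^{-2})$. Together with Appendix B.1, this proves Theorem 1. ∎

### B.3 Proof of Theorem 2(2)

Take $n,\Delta,p$ as in Section 4.1, with $q=\Delta/\omega$. Label $2n-1$ states by $-n+1,\dots,n-1$, and give them reward $1-\Delta$. At these states, action 1 moves right with probability $q$, the other actions move left with probability $q$, and the state is otherwise unchanged.

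The remaining $S-2n+1\ge S/2+1$ states have reward $1$. These rewards determine the law of the non-adaptive counts. We can therefore choose two pairs $z_+,z_-$, at distinct remaining states, with $\mathbb EN(z_\pm)\le2T/(SA)$.

Label their states $n$ and $-n$. The other actions at these two states move one step inward. All unlabeled states move to $0$. In $M_+$, the pair $z_+$ always stays, while $z_-$ jumps to $0$ with probability $p$ and otherwise stays. In $M_-$, the roles are exchanged. Both MDPs are weakly communicating.

In $M_+$, equation (2) is solved by $\rho^*=1$ and

$$h^*(i)=\omega i,\qquad h^*(-i)=-\omega\min\{i,n-i\}\qquad(0\le i\le n),$$

with $h^*=0$ at unlabeled states. Every transition changes $h^*$ by at most $\omega$.

Suppose that a deterministic policy moves left at $0$. Started there, it does one of three things.

- It never reaches $-n$, and loses $\Delta$ per step.
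- It eventually alternates between $-n$ and $-n+1$, and loses at least $\Delta/2$.
- It plays $z_-$. Its cycles then spend expected time $n/q$ in the interior and $2n/q$ at $-n$, so it loses $\Delta/3$.

Each loss exceeds $\epsilon$. So the output must move right at $0$ in $M_+$. By symmetry, it must move left in $M_-$.

The two runs must therefore have total variation distance at least $1/2$. They can be coupled to agree unless a query to $z_+$ or $z_-$ jumps, which has probability at most $4pT/(SA)$. Thus $T\ge SA/(8p)=\Omega(S^2A\omega\epsilon^{-1})$. ∎

## Appendix C. Proofs of Results in Section 5

### C.1 Proof of Theorem 3

The budget is $SAN_0$, and the maps are valid by Lemma 1. For each $z$, condition on the samples of all other pairs and take $\mathcal N$ from Lemma 3. For $V'\in\mathcal N$, we have $\mathrm{sp}(V'-h^*)\le2H$.

By Hoeffding's and Bernstein's inequalities, the following hold for all $z$ and all $V'$ in the corresponding set, with probability at least $1-2SA(L+1)e^{-\iota}\ge1-\delta$:

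$$|(\hat P_z-P_z)h^*|\le\eta,\qquad|(\hat P_z-P_z)(V'-h^*)|\le\sqrt{\frac{2\iota\,\mathbb V(P_z,V'-h^*)}{N_0}}+\frac{2H\iota}{N_0}.$$

Let $f$ be $V-h^*$, shifted into $[0,2H]$, and put $e(z)=|(\hat P_z-P_z)f|$. Choose $V'$ within $\eta$ of $V$. Since $2\iota\le N_0$ and $10H\iota\le\eta N_0$, the AM–GM inequality gives

$$e(z)\le2\eta+\sqrt{\frac{2\iota}{N_0}}\Big(\sqrt{\mathbb V(P_z,f)}+\eta\Big)+\frac{2H\iota}{N_0}\le4\eta+\frac{\mathbb V(P_z,f)}{16H}.\tag{8}$$

For $z=(s,\pi(s))$, equation (2) and Lemma 2 give

$$P_zh^*-h^*(s)\le\rho^*-r(z)\le P_zV-V(s)+e(z)+3\eta.\tag{9}$$

In particular, $f(s)-P_zf\le e(z)+3\eta$. Let $\mu$ be any stationary distribution of $\pi$. Then

$$\mathbb E_\mu\mathbb V(P_z,f)=\mathbb E_\mu\big[f(s)^2-(P_zf)^2\big]\le4H(\mathbb E_\mu e+3\eta).$$

Substituting into (8) yields $\mathbb E_\mu e\le19\eta/3$. Averaging (9) now gives $\rho^*-\mathbb E_\mu r\le10\eta=\epsilon$. Every $\rho^\pi(s)$ equals $\mathbb E_\mu r$ for some stationary $\mu$, which completes the proof. ∎

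### C.2 Proof of Theorem 4

The proof has three steps. We bound the size of the graph, show that sample reuse is safe, and show that the probe certifies the output.

**Step 1: The graph and the budget.**

**Lemma 4.** *The maps (5) are always valid, and $\mathcal G$ has at most $2S$ edges.*

*Proof.* Each edge joins two points in the support of one $P_z$. By (3), $h^*\in\mathcal C$. Also, $h^*(y)\le h^*(o_z)+\omega$ on $\operatorname{supp}P_z$. This proves validity.

An edge is added only between states at distance greater than $\kappa$, so no cycle has length at most $\kappa$. Suppose there were more than $2S$ edges. Repeatedly deleting vertices of degree at most two would leave a nonempty subgraph of minimum degree at least three. From any of its vertices there are at least $3\cdot2^{\kappa/2-1}>S$ non-backtracking walks of length $\kappa/2$. Two of them end at the same vertex, giving a cycle of length at most $\kappa$. This is a contradiction. ∎

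There are thus at most $3S$ rounds and at most $2S+1$ probes. Each probe uses $O(SB\iota\log S)$ samples. The anchors and batches use at most $SA+2N_1(SA+S)$ samples. This proves the budget.

**Step 2: Reusing samples.** Generate the following independently in advance: the anchors, $S$ training and $S$ test batches for each pair, and all randomness for the probe of each round. Condition on the anchors. By Hoeffding's inequality, a batch estimates the mean of a fixed vector of span at most $2\kappa\omega$ within $\eta$, except with probability $2e^{-\iota}$.

**Lemma 5.** *With probability at least $1-\delta/4$, we have $|(\check P_z-P_z)V^z|\le\eta$ for every pair in every round.*

*Proof.* Fix $z$ and $j\le S$. Consider a modified run that skips the test of $z$ while $z$ holds its $j$-th batches. This run never reads the $j$-th test batch of $z$, so its vectors $V^z$ are independent of that batch. There are at most $3S$ such vectors, and each satisfies (6).

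The real and modified runs have the same graph and value function in every round up to and including the one in which these batches are selected for refreshing. If they are never selected, the runs agree throughout. This covers every round in which the real run uses that test batch. A union bound over $z$, $j$ and the rounds gives failure probability at most $6S^3Ae^{-\iota}\le\delta/4$. ∎

**Lemma 6.** *The probability that the conclusion of Lemma 5 holds and the algorithm aborts is at most $\delta/4$.*

*Proof.* The *record* of an aborted run lists, for each round, the edge added or the pair selected for refreshing. There are at most $(SA+S^2+1)^{3S}\le(3S^2A)^{3S}$ records. A record determines the graph and the indices of the batches in use in each round.

Fix a record. Let $z_1,\dots,z_S$ be its selected pairs, in order, and let $X_1,\dots,X_S$ be their training batches at the time of selection. These batches are distinct, even if a pair is repeated. Let $F_k$ be the event that

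$$|(\hat P_{z_k}-P_{z_k})V^{z_k}|>3\eta,$$

where $V$ is computed from the graph and training batches that the record prescribes for the $k$-th selection. This event is determined by the training batches alone. It does not involve $X_1,\dots,X_{k-1}$, which the record has already discarded.

Condition on all training batches except $X_k$, and apply Lemma 3. The map $v\mapsto v^{z_k}$ is nonexpansive. So $F_k$ implies that some $V'\in\mathcal N$ has $|(\hat P_{z_k}-P_{z_k})(V')^{z_k}|>\eta$. By (6), the conditional probability of $F_k$ is at most $2Le^{-\iota}$.

Integrating first over $X_1$, then over $X_2$, and so on, gives

$$\mathbb P(F_1\cap\dots\cap F_S)\le(2Le^{-\iota})^S.$$

If the conclusion of Lemma 5 holds and the run has this record, all $F_k$ occur, because each failed test has discrepancy greater than $4\eta$. Summing over records bounds the probability in question by $(54S^6A^3Le^{-\iota})^S\le\delta/4$. ∎

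**Step 3: Certifying the policy.** Fix a graph and a deterministic policy $\pi$. Starting from $x$, let $\xi_x$ be the number of transitions up to and including the first far one. Define

$$\tau_x=\mathbb E\xi_x\in[1,\infty],\qquad\Lambda=\sum_x\frac1{\tau_x}.$$

**Lemma 7.** *Suppose that $V\in\mathcal C$, $\rho\le1$, and $\rho-r(z)\le P_zV^z-V(s)$ for all $s$ and $z=(s,\pi(s))$. Then $\rho^\pi(s)\ge\rho-W\Lambda$ for all $s$.*

*Proof.* For $z=(s,\pi(s))$, define the capped increment

$$D(s,y)=\min\{V^z(y)-V(s),\,W\}.$$

We claim that

$$\rho-r(z)\le\sum_yP_z(y)D(s,y).\tag{10}$$

If the cap is inactive for every $y$, this is the hypothesis. Otherwise, (6) implies that $D(s,y)\ge1$ for every $y$, and (10) follows from $\rho-r(z)\le1$.

On a near transition, $D(s,y)\le V(y)-V(s)$. So $D$ has nonpositive sum on every cycle of near transitions. A walk of near transitions through $k$ distinct states decomposes into cycles and a simple path of at most $k-1$ steps. Its sum of $D$ is therefore at most $W(k-1)$.

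Cut a trajectory after each far transition. Say that a segment *uses* $x$ if one of its transitions starts at $x$. A completed segment that uses $k$ states has sum at most $Wk$, including its last transition. The final incomplete segment has sum at most $WS$.

Let $K_x(t)$ count the segments completed by time $t$ that use $x$. By (10),

$$t\rho-\mathbb E\sum_{i<t}r(s_i,\pi(s_i))\le WS+W\sum_x\mathbb EK_x(t).\tag{11}$$

In each segment that uses $x$, consider the time from its first visit to $x$ until its end. By the strong Markov property, these durations are independent copies of $\xi_x$. If there are finitely many, extend the sequence with further independent copies.

The durations occupy disjoint time intervals, so the first $K_x(t)$ of them sum to at most $t$. The strong law of large numbers gives $\limsup_tK_x(t)/t\le1/\tau_x$ almost surely, also when $\tau_x=\infty$. Since $K_x(t)/t\le1$, the same bound holds for $\limsup_t\mathbb EK_x(t)/t$. Dividing (11) by $t$ and letting $t\to\infty$ proves the lemma. ∎

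**Lemma 8.** *If $\Lambda>\eta/W$, the probe finds a far transition with probability at least $1-e^{-\iota}$.*

*Proof.* Sort the expected times as $\tau_{(1)}\le\dots\le\tau_{(S)}$. Some $i$ has $\tau_{(i)}\le iB$, since otherwise $\Lambda\le(1+\ln S)/B=\eta/W$.

Choose $j$ with $2^j\le i<2^{j+1}$. At least $2^j$ states have $\tau_x\le2^{j+1}B$. By Markov's inequality, a trajectory of $\lceil2^{j+2}B\rceil$ steps from any of them contains a far transition with probability at least $1/2$. Each trajectory at scale $j$ therefore succeeds with probability at least $2^{j-1}/S$. There are at least $2^{1-j}S\iota$ independent trajectories at this scale, so all of them fail with probability at most $e^{-\iota}$. ∎

**Completing the proof.** By Hoeffding's inequality, every training batch satisfies $\hat P_zh^*\ge P_zh^*-\eta$, except with total probability $S^2Ae^{-\iota}\le\delta/4$. Each probe uses fresh randomness. By Lemma 8, the probability that any probe accepts a policy with $\Lambda>\eta/W$ is at most $3Se^{-\iota}\le\delta/4$.

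Exclude these two events and the failure events of Lemmas 5 and 6. With probability at least $1-\delta$, the algorithm then outputs a policy $\pi$ with $\Lambda\le\eta/W$. In its last round every test passes, so Lemma 5 gives $\hat P_zV^z\le P_zV^z+5\eta$ for all $z$. Lemmas 2 and 4 now yield

$$(\rho^*-7\eta)-r(z)\le P_zV^z-V(s)\qquad\text{for all }s\text{ and }z=(s,\pi(s)).$$

Lemma 7, with $\rho=\rho^*-7\eta$, gives $\rho^\pi(s)\ge\rho^*-8\eta\ge\rho^*-\epsilon$ for every state $s$. ∎
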